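# The Sobolev Defect: How Well Shallow ReLU Networks Approximate an Arbitrary Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Czarnecki, Osindero, Jaderberg, Swirszcz and Pascanu proved that ReLU networks with one hidden layer approximate every $\mathcal C^1$ function on a compact set, together with its gradient. We remove the smoothness hypothesis. For every Lipschitz target and every compact set in $\mathbb R^d$, we determine the best achievable Sobolev error up to a factor $40d$. It is governed by an explicit quantity, a signed sum of four limiting gradients of the target. The linear dependence on $d$ is optimal. As a consequence, the best error on the whole set is at most $40d$ times the largest best error on a two-point subset, and obtaining a dimension-free factor would require subsets of exponential size. The results hold, with the same constants, for derivatives of any order $k$ and the activation $\mathrm{ReLU}^k$.

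## 1 Introduction

A network trained on derivatives as well as values can only succeed if its architecture is able to fit both. Hornik [2] established this for smooth activations and smooth targets (see also [3]). Czarnecki et al. [1, Theorem 1] extended the first-order case to ReLU and leaky ReLU networks with one hidden layer. Their theorem requires a $\mathcal C^1$ target. However, in distillation and in the prediction of synthetic gradients the target is built from a deep ReLU network, and is merely Lipschitz. For such targets some error can remain however wide the student is. This paper asks how large that error is.

Later work has made the positive result quantitative. Siegel [4] proved that $n$ $\mathrm{ReLU}^k$ neurons approximate functions of the variation (Barron) space in $W^{k,\infty}$ at the rate $n^{-1/2-1/(2d)}$. Building on this and on [5], Li and Yang [6] obtained $W^{1,p}$ rates on Sobolev classes. These theorems concern targets whose error tends to zero.

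Other work identifies obstructions. E and Wojtowytsch [7] showed that the singular set of a Barron function is a countable union of affine subspaces, and Rezaei and Wojtowytsch [8] exhibited energy gaps between Barron and Lipschitz functions. Exact shallow representability of piecewise affine functions is studied in [9, 10]. Closures of network classes in the uniform norm, without derivatives, are described in [11, 12].

We know of no earlier two-sided estimate of the best $W^{1,\infty}$ error of a general target. We make three contributions. **(1)** We give such an estimate for every target, every compact set and every order of derivatives. The theorem of [1] is a special case in which the estimate equals zero. **(2)** We deduce that the error is controlled by pairs of points, in the spirit of the finiteness principles of Brudnyi–Shvartsman and Fefferman [13, 14]. **(3)** We prove that the dependence on the dimension is optimal in both statements.

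## 2 The Sobolev Defect

Fix integers $d,k\ge1$ and a real number $\lambda\ne1$. Let $\sigma(t)=t^k$ for $t\ge0$ and $\sigma(t)=\lambda t^k$ for $t<0$. For $k=1$ this covers ReLU and leaky ReLU. A *network* is a finite sum $\sum_i c_i\,\sigma(w_i\cdot x+b_i)$.

Let $K\subset\mathbb R^d$ be nonempty and compact. A *target* is a function of class $W^{k,\infty}$ on a neighbourhood of $K$. Fix any norms $|\cdot|$ on the spaces of derivative tensors, and put

$$
\|h\|_K=\inf_{O\supset K\text{ open}}\ \max_{0\le j\le k}\ \operatorname*{ess\,sup}_{O}|D^jh|,
\qquad
E(f,K)=\inf_{g\text{ network}}\|f-g\|_K .
$$

For $h\in\mathcal C^k$ this is the usual $\mathcal C^k$ norm on $K$. At a kink it takes every limiting value of $D^kh$ into account, so it is meaningful even for finite $K$. We call $f$ *approximable* if $E(f,K)=0$.

A *flag* is a tuple $\alpha=(x;v_1,\dots,v_m)$, where $x\in K$, $0\le m\le d$, and the $v_i$ are orthonormal. Its *flat* is $x+\operatorname{span}(v_1,\dots,v_m)$. A flag $\Phi$ with $m=d$ is *complete*. It prescribes a way of approaching $x$, through the open simplices

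$$
S_\delta(\Phi)=\Big\{x+\sum_{i=1}^d t_iv_i:\ 0<t_1<\delta,\ \ 0<t_{i+1}<\delta t_i\ \text{ for } i<d\Big\}.
$$

Write $R_f(O)$ for the essential range of $D^kf$ on an open set $O$, and define

$$
\partial f(\Phi)=\bigcap_{\text{small }\delta>0}R_f\big(S_\delta(\Phi)\big).
$$

This set is nonempty and compact. For $k=1$ and piecewise affine $f$ it consists of one gradient, Nesterov's lexicographic derivative [15].

**Definition.** The *Sobolev defect* of $f$ on $K$ is

$$
\Delta(f,K)=\tfrac14\sup|A+B-A'-B'|. \tag{1}
$$

The supremum runs over flags $\alpha,\beta$ with the same flat $F$, ordered orthonormal bases $a,b$ of the normal space of $F$, and

$$
A\in\partial f(\alpha,a),\quad B\in\partial f(\beta,-a),\quad A'\in\partial f(\alpha,b),\quad B'\in\partial f(\beta,-b).
$$

Here $(\alpha,a)$ is the complete flag obtained by appending $a$ to $\alpha$, and $-a$ is $a$ with every vector negated. If $F=\mathbb R^d$, then $a$ and $b$ are empty.

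Measuring the distance to sums of univariate functions by signed sums of values goes back to Diliberto and Straus [16]. In (1), four terms suffice even though all directions are allowed.

## 3 Theory and motivation

No network appears in the definition of $\Delta$. Our main result is that it nevertheless determines the best error. Proofs are deferred to the Supplementary Materials.

**Theorem 1.** *For every compact $K\subset\mathbb R^d$ and every target $f$,*

$$
\Delta(f,K)\le E(f,K)\le 40\,d\,\Delta(f,K).
$$

If $f$ is $\mathcal C^k$ near $K$, then $\partial f(\Phi)=\{D^kf(x)\}$ depends only on the base point. Hence $A=A'$ and $B=B'$, so $E(f,K)=0$. For $k=1$ this is Theorem 1 of [1].

Each quadruple in (1) involves at most two base points. Therefore $\Delta(f,K)=\sup_{x,y\in K}\Delta(f,\{x,y\})$, and Theorem 1 has the following consequence.

**Corollary 1.** *For every compact $K$ and every target $f$,*

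$$
\sup_{x,y\in K}E(f,\{x,y\})\le E(f,K)\le40\,d\,\sup_{x,y\in K}E(f,\{x,y\}).
$$

The next theorem shows that the loss of a factor of order $d$ cannot be avoided.

**Theorem 2.** *Let $d\ge2$ and $\varepsilon>0$. There are a set $K\subset\mathbb R^d$ of $2^{d-1}$ points and a target $f$ such that*

$$
E(f,K)\ge\frac{d-1}{1+\varepsilon},
\qquad
E(f,K')\le2\sum_{i=2}^N\frac1i\quad\text{for every }K'\subset K\text{ with }N\text{ points}.
$$

*In particular, every two-point error is at most $1$, and $\Delta(f,K)\le1$.*

Thus the best constants in Theorem 1 and Corollary 1 lie between $d-1$ and $40d$. Using $N$-point subsets instead of pairs still loses a factor of at least $(d-1)/(2\ln N)$.

At first order the results extend to every piecewise smooth activation with a corner.

**Proposition 1.** *Let $k=1$, and replace $\sigma$ by a continuous, piecewise $\mathcal C^1$ function with finitely many pieces and at least one jump in its derivative. Then $E(f,K)$ is unchanged.*

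## 4 Examples

In this section $k=1$ and gradients carry the Euclidean norm.

### 4.1 Artificial targets

Let $f$ be any norm that is $\mathcal C^1$ away from the origin. Then $\partial f(x;v_1,\dots,v_d)$ is $\{\nabla f(x)\}$ for $x\neq0$, and $\{\nabla f(v_1)\}$ for $x=0$. If $F=\{0\}$, then $A=-B$ and $A'=-B'$. Otherwise $A=A'$ and $B=B'$. So $f$ is approximable on every compact set.

Now let $f(x)=\big||x|-1\big|$ in the plane, and let $K$ be the unit circle. The simplices of $\Phi=(e_1;e_2,-e_1)$ meet both sides of the circle, so $\partial f(\Phi)=\{\pm e_1\}$. Taking $\alpha=\beta=\Phi$ gives $\Delta\ge1$. The zero network has error $1$. Hence $E=\Delta=1$, and the left inequality of Theorem 1 is attained.

### 4.2 Distillation

A ReLU teacher of any depth is piecewise affine, so (1) is a maximum over finitely many quadruples of its pieces. By Theorem 1, four pieces of the teacher always certify, up to the factor $40d$, the best error of shallow students of unlimited width.

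For instance, let $f=\max(0,x_1,x_2)$ in the plane, with $0\in K$. Take $F=\{0\}$, and let $a$ and $b$ begin with the directions of $(2,1)$ and $(1,2)$. The four gradients are $e_1,0,e_2,0$, so every shallow student has error at least $\sqrt2/4$.

## 5 Discussion and Conclusion

The limiting derivatives of a shallow network satisfy a four-term identity. We have shown that any target which nearly satisfies this identity is close to a network, with a loss that is linear in the dimension and in general no smaller. Our results concern unlimited width, and they give no bound on the number of neurons needed to approach $E(f,K)$. Finding such bounds for piecewise affine teachers remains open, as does the exact constant between $d-1$ and $40d$.

---

# Supplementary Materials

## 1 Proofs

**Theorem 1.** *For every compact $K\subset\mathbb R^d$ and every target $f$, $\ \Delta(f,K)\le E(f,K)\le40d\,\Delta(f,K)$.*

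For the upper bound we confine the large oscillations of $D^kf$ to a finite hyperplane arrangement. We then cancel them on its flats, in order of decreasing dimension. Lemma 4 ensures that the errors of these $d$ stages add rather than multiply.

Functions in $W^{k,\infty}_{\rm loc}$ are identified with their $\mathcal C^{k-1}$ representatives. Put $\rho(t)=\operatorname{sgn}(t)\,t^k$. Then $\rho(st)=\rho(s)\rho(t)$, and

$$
\sigma(t)=\tfrac{1+\lambda}2t^k+\tfrac{1-\lambda}2\rho(t),
\qquad
(1-\lambda)\rho(t)=\sigma(t)-(-1)^k\sigma(-t).
$$

On a bounded set, neurons with large bias equal $(w\cdot x+b)^k$, and these span the polynomials of degree at most $k$. So on bounded sets, networks are exactly the sums of such a polynomial and a linear combination of functions $\rho\circ\ell$ with $\ell$ affine and nonconstant.

The definition of $S_\delta$ gives the following *sign rule*. Let $\ell(z)=w\cdot z+b$ with $w\ne0$. For small $\delta$, the sign of $\ell$ on $S_\delta(x;v_1,\dots,v_d)$ is the sign of the first nonzero entry of

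$$
(\ell(x),\ w\cdot v_1,\ \dots,\ w\cdot v_d). \tag{2}
$$

**Lemma 1.** $\Delta(f,K)\le E(f,K)$.

*Proof.* We have $D^k(\rho\circ\ell)=k!\operatorname{sgn}(\ell)\,w^{\otimes k}$. Consider its four values in (1). If $\ell$ does not vanish identically on $F$, the first nonzero entry of (2) comes from $\alpha$, respectively $\beta$. Then $A=A'$ and $B=B'$. If $\ell$ vanishes on $F$, that entry comes from the normal basis. Then $A=-B$ and $A'=-B'$.

Thus, for any network $g$, the field $D^kg$ is constant on each of the four small simplices, and its signed sum in (1) is zero. It follows that $\Delta(f,K)=\Delta(f-g,K)\le\|f-g\|_K$. ∎

Let $V\subsetneq\mathbb R^d$ be a linear subspace. A *cone along $V$* is a function $\kappa\in W^{k,\infty}_{\rm loc}(\mathbb R^d)$ satisfying

$$
\kappa(tu+w)=\rho(t)\kappa(u)\qquad(u\in\mathbb R^d,\ t\in\mathbb R,\ w\in V). \tag{3}
$$

It is a *smooth cone along $V$* if it is also $\mathcal C^\infty$ outside $V$.

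Any $\mathcal C^\infty$ function on $\mathbb R^d\setminus V$ that satisfies (3) for $t\ne0$ extends by zero to a smooth cone. Indeed, its derivatives of order $j\le k$ are $O(\operatorname{dist}(u,V)^{k-j})$.

The next lemma uses standard arguments; compare [3] for the first part and [17] for the second.

**Lemma 2.** *Functions in $\mathcal C^\infty(\mathbb R^d)$, and translates of smooth cones, are approximable on every compact set.*

*Proof.* Polynomials are dense in $\mathcal C^k$ on a ball, and they are spanned by powers of linear forms. The first claim therefore reduces to a univariate polynomial on an interval. Approximate its $k$-th derivative uniformly by a step function and integrate $k$ times.

A smooth cone along $V$ is a function on $V^\perp\cong\mathbb R^n$. If $n=1$, it is a multiple of $\rho$. If $n\ge2$, its restriction to the sphere is smooth and has parity $(-1)^{k+1}$, and its spherical harmonic expansion converges in $\mathcal C^k$. It therefore suffices to treat $|u|^kY(u/|u|)$, where $Y$ is a spherical harmonic of degree $l\equiv k+1\pmod 2$.

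The Funk–Hecke and Rodrigues formulas [18, Chapter 2] give

$$
\int_{S^{n-1}}\rho(w\cdot u)Y(w)\,dw=c\,I\,|u|^kY(u/|u|),
\qquad
I=\int_{-1}^1\rho(t)\,\omega^{(l)}(t)\,dt, \tag{4}
$$

where $c\neq0$, $\omega(t)=(1-t^2)^\gamma$ and $\gamma=l+(n-3)/2$. The derivatives of $\omega$ of order below $l$ vanish at $\pm1$, so we can integrate by parts without endpoint terms.

- If $l<k$, then $k-l$ is odd, and $I$ is a nonzero multiple of $\int_{-1}^1|t|^{k-l}\omega(t)\,dt>0$.
- If $l=k+1+2i$ with $i\ge0$, then $I=\pm2\,k!\,\omega^{(2i)}(0)=\pm2\,k!\,(2i)!\binom{\gamma}{i}$. This is nonzero because $\gamma>i$.

Now form Riemann sums for the left side of (4), over partitions of the sphere of mesh $\delta$. These sums are networks. For $j<k$, their $j$-th derivatives converge uniformly on bounded sets, by uniform continuity of the differentiated integrand.

For $j=k$ the integrand is $k!\operatorname{sgn}(w\cdot u)\,w^{\otimes k}Y(w)$. It is bounded, and it oscillates by $O(\delta)$ on each piece that misses $u^\perp$. The other pieces have total measure $O(\delta)$, uniformly in $u\ne0$. So the $k$-th derivatives converge in $L^\infty$ as well. ∎

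We need two measures of local roughness. The first is

$$
\operatorname{osc}_xh=\lim_{r\to0}\operatorname{diam}R_h(B(x,r)),
$$

which is upper semicontinuous in $x$. For the second, call $h$ *$M$-smoothable* on an open set $O$ if there are $s_n\in\mathcal C^\infty(O)$ with

$$
\limsup_n\ \operatorname*{ess\,sup}_O|D^k(h-s_n)|\le M,
\qquad
\sup_O|D^j(h-s_n)|\to0\quad(j<k).
$$

Let $\langle h\rangle_x$ be the infimum of those $M$ for which $h$ is $M$-smoothable on some neighbourhood of $x$. Both quantities are seminorms in $h$, and

$$
\langle h\rangle_x\le\operatorname{osc}_xh. \tag{5}
$$

To see this, take mollifications of $h$ for $s_n$. On $B(x,r/2)$ their $k$-th derivatives eventually lie in the convex hull of $R_h(B(x,r))$, and their lower derivatives converge uniformly. In particular, adding a function that is smooth near $x$ changes neither seminorm.

**Lemma 3.** *If $\langle h\rangle_x<M$ at every point of a compact set $L$, then $h$ is $M$-smoothable on a neighbourhood of $L$, with $s_n\in\mathcal C^\infty(\mathbb R^d)$.*

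*Proof.* Cover $L$ by finitely many open sets $O_i$ on which $h$ is $M$-smoothable, with sequences $s_{i,n}$. Choose nonnegative $\theta_i\in\mathcal C_c^\infty(O_i)$ that sum to $1$ near $L$, and put $s_n=\sum_i\theta_is_{i,n}$. Near $L$ we have $h-s_n=\sum_i\theta_i(h-s_{i,n})$. By the Leibniz rule, its derivatives of order below $k$ tend to zero uniformly, and

$$
D^k(h-s_n)=\sum_i\theta_iD^k(h-s_{i,n})+o(1)
$$

uniformly. The sum on the right is a convex combination, which gives the claim. ∎

**Lemma 4.** *Let $\psi$ be a cone along $V$ with $\langle\psi\rangle_v\le M$ for all $v\notin V$. For every $\varepsilon>0$ there is a smooth cone $\varphi$ along $V$ with $\langle\psi-\varphi\rangle_0\le M+\varepsilon$.*

*Proof.* Let $r(u)=\operatorname{dist}(u,V)$, and let $\pi$ be the orthogonal projection onto $V$. Choose nonnegative $\theta_1\in\mathcal C_c^\infty(V)$ and $\theta_2\in\mathcal C_c^\infty((1,2))$ with $\int_V\theta_1=1$ and $\int\theta_2(t)\,dt/t=1/2$. If $V=\{0\}$, integration over $V$ means evaluation at $0$.

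Put $\theta(u)=\theta_1(\pi u)\,\theta_2(r(u))$, and let $d\nu=dw\,dt/|t|$ on $V\times(\mathbb R\setminus\{0\})$. For $u\notin V$,

$$
\int\theta(tu+w)\,d\nu=1. \tag{6}
$$

The set of $(w,t)$ with $tu+w\in\operatorname{supp}\theta$ has $\nu$-measure bounded independently of $u$, and $1\le|t|\,r(u)\le2$ on it. Define

$$
\mathcal Ah(u)=\int\rho(t)^{-1}(\theta h)(tu+w)\,d\nu\qquad(u\notin V).
$$

A change of variables shows that $\mathcal Ah$ satisfies (3). Locally in $u$ the integration is over a compact set, so $\mathcal A$ maps smooth functions to smooth cones. By (3) and (6), $\mathcal A\psi=\psi$. For $j\le k$ we have, almost everywhere,

$$
|D^j\mathcal Ah(u)|\le\int|t|^{j-k}\,|D^j(\theta h)(tu+w)|\,d\nu. \tag{7}
$$

Apply Lemma 3 to $\psi$ on $\operatorname{supp}\theta$, with the bound $M'=M+\varepsilon/2$. Let $s_n$ be the resulting sequence and put $\varphi_n=\mathcal As_n$. Use (7) with $h=\psi-s_n$, the Leibniz rule and (6). This gives numbers $\varepsilon_n\to0$ such that

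$$
|D^k(\psi-\varphi_n)|\le M'+\varepsilon_n,
\qquad
|D^j(\psi-\varphi_n)|\le\varepsilon_n\,r^{k-j}\quad(j<k). \tag{8}
$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. The functions $\chi_n(u)=\chi(n\,r(u))$ are smooth. They satisfy $|D^i\chi_n|\le Cr^{-i}$ for $i\le k$, with $C$ independent of $n$.

Fix $N$. The function $\tilde s_n=(1-\chi_n)(\varphi_n-\varphi_N)$ is smooth on all of $\mathbb R^d$, and

$$
(\psi-\varphi_N)-\tilde s_n=\chi_n(\psi-\varphi_N)+(1-\chi_n)(\psi-\varphi_n).
$$

By (8), the $k$-th derivative of the right side is bounded by $M'+C'(\varepsilon_N+\varepsilon_n)$, with $C'$ independent of $n$ and $N$. On the unit ball its lower derivatives are $O(\varepsilon_N/n+\varepsilon_n)$, since $r\le1/n$ on the support of $\chi_n$.

Letting $n\to\infty$ gives $\langle\psi-\varphi_N\rangle_0\le M'+C'\varepsilon_N$. Take $\varphi=\varphi_N$ with $N$ large. ∎

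A finite set $\mathcal H$ of hyperplanes partitions $\mathbb R^d$ into *faces*, the maximal sets on which each defining affine function has constant sign $-$, $0$ or $+$. Faces of dimension $d$ are *cells*. Write $F(q)$ for the affine hull of the face containing $q$. We use two elementary facts.

- **(F1)** $F(q)$ is the intersection of the hyperplanes of $\mathcal H$ through $q$, or $\mathbb R^d$ if there are none. Hence $q\in F(z)$ implies $F(q)\subset F(z)$.
- **(F2)** Every point close enough to $q$ lies either in the face of $q$, or in a face of larger dimension whose closure contains the face of $q$.

Let $U$ be the union of the faces whose closures meet $K$. It contains $K$, and it is open by (F2).

For the rest of the proof of Theorem 1, fix $\eta>\Delta(f,K)$.

**Lemma 5.** *One can choose $\mathcal H$ so that $f$ is defined on $U$ and $\operatorname{diam}R_f(c)\le2\eta$ for every cell $c\subset U$.*

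*Proof.* In (1), take $\alpha=\beta=\Phi$ complete, $A=B$ and $A'=B'$. This shows that $\operatorname{diam}\partial f(\Phi)\le2\Delta(f,K)<2\eta$. The compact sets $R_f(S_\delta(\Phi))$ decrease to $\partial f(\Phi)$. So each complete flag has a simplex $S(\Phi)=S_{\delta(\Phi)}(\Phi)$, with closure in the domain of $f$, such that $\operatorname{diam}R_f(S(\Phi))\le2\eta$.

We claim that finitely many of these simplices, together with finitely many hyperplanes, cover a neighbourhood of $K$. The argument uses the correspondence between ultrafilters and orthonormal frames that is familiar from free vector lattices [19].

If the claim fails, some ultrafilter $\mathcal U$ on $\mathbb R^d$ contains all neighbourhoods of $K$, all complements of hyperplanes, and all complements of the $S(\Phi)$. It converges to a point $x\in K$. For $i=0,\dots,d-1$ define successively

$$
v_{i+1}=\lim_{z\to\mathcal U}\frac{P_i(z-x)}{|P_i(z-x)|},
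$$

where $P_i$ is the orthogonal projection onto $\{v_1,\dots,v_i\}^\perp$ and lengths are Euclidean. The zeros of the denominator lie in a hyperplane, so the limit is defined.

Then $\Phi=(x;v_1,\dots,v_d)$ is a complete flag. Put $t_i=v_i\cdot(z-x)$. Along $\mathcal U$ we have $t_{i+1}/|P_i(z-x)|\to1$. Hence the $t_i$ are positive on a set of $\mathcal U$, and $t_1\to0$ and $t_{i+1}/t_i\to0$. So $S(\Phi)\in\mathcal U$, a contradiction.

Let $\mathcal H$ consist of the hyperplanes in the cover and the facet hyperplanes of its simplices. A cell in $U$ meets the covered neighbourhood, so it meets one of the simplices. It is then contained in that simplex, because it crosses no facet hyperplane. Finally, every face in $U$ lies in the closure of a cell in $U$, so $f$ is defined on $U$. ∎

Fix this $\mathcal H$, and let $\mathcal F$ be the finite set of flats $F(q)\neq\mathbb R^d$ with $q\in U$. For $F\in\mathcal F$, let $V_F$ be its direction space, and choose $p_F\in U$ with $F(p_F)=F$.

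**Lemma 6.** *For every $F\in\mathcal F$ there is a cone $\kappa_F$ along $V_F$ such that*

$$
\operatorname{osc}_q\big(f-\kappa_F(\cdot-q)\big)\le18\eta
\qquad\text{for all }q\in U\text{ with }F(q)=F.
$$

*Proof.* Write $V=V_F$ and $p=p_F$. Call a vector $u$ *generic* if it is parallel to no hyperplane of $\mathcal H$ containing $F$. For $q$ as in the statement, let $c(q,u)\subset U$ be the cell containing $q+su$ for small $s>0$. Let $Q(q,u)$ be the convex hull of $R_f(c(q,u))$. It is compact and has diameter at most $2\eta$. It is unchanged when $u$ is multiplied by a positive number or translated by an element of $V$.

*Step 1: a four-term inequality for cells.* We show that for generic $u,u'$,

$$
|A+B-A'-B'|\le12\eta \tag{9}
$$

whenever $A\in Q(q,u)$, $B\in Q(p,-u)$, $A'\in Q(q,u')$ and $B'\in Q(p,-u')$.

Choose $x\in K$ in the closure of the face of $q$. Choose a flag $\alpha$ based at $x$ with flat $F$, whose first vector points towards $q$ if $q\ne x$. Choose $\beta$ in the same way for $p$. Let $a$ and $b$ be orthonormal bases of $V^\perp$ that begin with the normalised projections of $u$ and $u'$.

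Let $\ell$, with gradient $w$, define a hyperplane of $\mathcal H$. Apply the sign rule to $(\alpha,a)$.

- If $\ell(q)\ne0$, then either $\ell(x)$ has the sign of $\ell(q)$, or $\ell(x)=0$ and $w\cdot v_1$ has that sign.
- If $\ell(q)=0$, then $\ell$ vanishes on $F$. The first nonzero entry of (2) is $w\cdot a_1$, which has the sign of $w\cdot u$.

Hence $S_\delta(\alpha,a)\subset c(q,u)$ for small $\delta$, and $\partial f(\alpha,a)\subset Q(q,u)$. The same reasoning applies to the other three flags. So each of $A,B,A',B'$ is within $2\eta$ of an element of the corresponding set in (1). The left side of (9) is therefore at most $4\Delta(f,K)+8\eta\le12\eta$.

*Step 2: construction of the cone.* Let $\mathcal T$ be the set of fields $T=D^kh$, with $h\in W^{k,\infty}_{\rm loc}(\mathbb R^d)$, such that $T(u)\in Q(p,u)$ almost everywhere. This set is bounded and convex in $L^\infty$.

It is also weak-$*$ compact. The pointwise convex constraints pass to weak-$*$ limits. So does the form $D^kh$: normalise the derivatives of $h$ of order below $k$ to vanish at $0$, and apply the Arzelà–Ascoli theorem. The same argument on each ball shows that a subsequential limit of $D^kf(p+su)$, as $s\downarrow0$, belongs to $\mathcal T$. Thus $\mathcal T$ is nonempty.

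The Markov–Kakutani theorem [20, Chapter 5] states that commuting continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space have a common fixed point. Apply it first to the translations by $V$ acting on $\mathcal T$. Their common fixed points form a nonempty compact convex set, which positive dilations preserve. Apply it again to these dilations. We obtain $T\in\mathcal T$ invariant under both families.

Let $\kappa_F$ be the function whose derivatives of order below $k$ vanish at $0$ and which satisfies

$$
D^k\kappa_F(u)=\tfrac12\big(T(u)-T(-u)\big).
$$

Then $\kappa_F(tu)=\rho(t)\kappa_F(u)$, because both sides have the same $k$-th derivative and the same normalisation.

For $v\in V$, the directional derivative $P=\partial_v\kappa_F$ satisfies $D^kP=0$ as a distribution, so it is a polynomial. It also satisfies $P(tu)=\operatorname{sgn}(t)\,t^{k-1}P(u)$ for $t\neq0$. A polynomial with this property is zero. Hence $\kappa_F$ is a cone along $V$.

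*Step 3: the estimate.* For almost every small $u$ we have $D^kf(q+u)\in Q(q,u)$, and

$$
D^kf(q+u)-D^k\kappa_F(u)=\big[D^kf(q+u)+T(-u)\big]-\tfrac12\big[T(u)+T(-u)\big].
$$

By (9), the essential range of the first bracket has diameter at most $12\eta$. By (9) with $q=p$, so does that of the second. The total is at most $12\eta+6\eta=18\eta$. ∎

**Proof of Theorem 1.** The left inequality is Lemma 1. For the right one, put

$$
U_m=\{q\in U:\dim F(q)\ge m\},\qquad M_m=\big(2+37(d-m)\big)\eta .
$$

By downward induction on $m$ we construct smooth cones $\varphi_F$ along $V_F$, for $F\in\mathcal F$, such that

$$
g_m=\sum_{F\in\mathcal F,\ \dim F\ge m}\varphi_F(\cdot-p_F)
\quad\text{satisfies}\quad
\langle f-g_m\rangle_q\le M_m\ \text{ for all }q\in U_m. \tag{10}
$$

For $m=d$ we have $g_d=0$, and (10) follows from Lemma 5 and (5).

Assume (10) for $m+1$, and let $F\in\mathcal F$ have dimension $m$. The function

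$$
\psi_F=\kappa_F-\sum_{G\in\mathcal F,\ G\supsetneq F}\varphi_G
$$

is a cone along $V_F$. Let $q\in U$ satisfy $F(q)=F$, and consider the term of $g_{m+1}$ indexed by $G$. If $G\not\supset F$, then $q\notin G$ by (F1), so the term is smooth near $q$. If $G\supset F$, the term equals $\varphi_G(\cdot-q)$. Lemma 6 therefore gives

$$
\operatorname{osc}_q\big(f-g_{m+1}-\psi_F(\cdot-q)\big)\le18\eta. \tag{11}
$$

Let $v\notin V_F$. For small $s>0$, the point $z=p_F+sv$ lies in $U_{m+1}$ by (F2). Homogeneity gives $\langle\psi_F\rangle_v=\langle\psi_F\rangle_{sv}$. So, by (5),

$$
\langle\psi_F\rangle_v\le\langle f-g_{m+1}\rangle_z+\operatorname{osc}_z\big(f-g_{m+1}-\psi_F(\cdot-p_F)\big).
$$

Let $s\downarrow0$. The induction hypothesis, upper semicontinuity and (11) at $q=p_F$ yield $\langle\psi_F\rangle_v\le M_{m+1}+18\eta$. Lemma 4 now provides a smooth cone $\varphi_F$ along $V_F$ with

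$$
\langle\psi_F-\varphi_F\rangle_0\le M_{m+1}+19\eta. \tag{12}
$$

Doing this for every $m$-dimensional $F\in\mathcal F$ defines $g_m$. By (F1), all the new terms are smooth near each point of $U_{m+1}$, so (10) holds there. Near a point $q\in U$ with $F(q)=F$ of dimension $m$, all the new terms except $\varphi_F(\cdot-p_F)=\varphi_F(\cdot-q)$ are smooth. Combining (5), (11) and (12),

$$
\langle f-g_m\rangle_q\le18\eta+M_{m+1}+19\eta=M_m .
$$

This completes the induction.

Since $K\subset U_0$, we have $\langle f-g_0\rangle_x\le(2+37d)\eta<40d\eta$ for all $x\in K$. Lemma 3 gives $s_n\in\mathcal C^\infty(\mathbb R^d)$ with

$$
\limsup_n\|f-g_0-s_n\|_K\le40d\eta .
$$

Each $g_0+s_n$ is approximable by Lemma 2, so $E(f,K)\le40d\eta$. Let $\eta\downarrow\Delta(f,K)$. ∎

**Theorem 2.** *Let $d\ge2$ and $\varepsilon>0$. There are a set $K$ of $2^{d-1}$ points and a target $f$ with $E(f,K)\ge(d-1)/(1+\varepsilon)$, and with $E(f,K')\le2\sum_{i=2}^N1/i$ for every $N$-point subset $K'$.*

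*Proof.* Let $V_j=\operatorname{span}(e_1,\dots,e_j)$, and let $Z=D^k(u_d^k)=k!\,e_d^{\otimes k}$.

*The construction.* For $1\le j\le d-1$ we define a smooth cone $\varphi_j$ along $V_j$. Put $\varphi_{d-1}(u)=\rho(u_d)$. For $j\le d-2$, write $u''=(u_{j+2},\dots,u_d)$ and put

$$
\varphi_j(u)=u_d^k\,\theta_j(u),
\qquad
\theta_j(u)=\operatorname{sgn}(u_{j+1})\ \chi\Big(\frac1L\ln\frac{|u''|}{|u_{j+1}|}\Big).
$$

Here $L\ge1$, and $\chi:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

The function $\theta_j$ is odd and homogeneous of degree zero, and it extends smoothly to the complement of $V_j$. Its derivatives are supported where $|u''|\le|u_{j+1}|$, so $|D^i\theta_j|\le CL^{-1}|u''|^{-i}$ for $1\le i\le k$. Since $|u_d|\le|u''|$, we get $D^k\varphi_j=\theta_jZ+O(1/L)$. Fix $L$ so large that

$$
|D^k\varphi_j|\le(1+\varepsilon)|Z|\quad\text{almost everywhere, for all }j. \tag{13}
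$$

Let $K$ consist of the points $x_\tau=(\tau_1,\dots,\tau_{d-1},0)$ with $\tau\in\{\pm1\}^{d-1}$. On the ball of radius $1/2$ about $x_\tau$, define

$$
f=\sum_{j=1}^{d-1}\tau_j\,\varphi_j(\cdot-x_\tau).
$$

*The whole set.* For $\tau$ as above and $\tau_0\in\{\pm1\}$, consider the two opposite flags

$$
\Phi^\pm=(x_\tau;\ \pm\tau_0e_1,\ \pm\tau_1e_2,\ \dots,\ \pm\tau_{d-1}e_d).
$$

Suppose $D^kh$ is constant on the small simplices of all these flags, with values $D^kh(\Phi^\pm)$. Let $\Lambda(h)$ be the average of $\frac12\big(D^kh(\Phi^+)-D^kh(\Phi^-)\big)$ over $(\tau_0,\tau)$. Then $|\Lambda(h)|\le\|h\|_K$.

On the small simplices of $\Phi^\pm$ we have $\varphi_j(z-x_\tau)=\pm\tau_jz_d^k$. Hence $\Lambda(f)=(d-1)Z$.

On the other hand, $\Lambda$ vanishes on networks. This is clear for polynomials of degree at most $k$. For $\rho\circ\ell$, let $w_{j+1}$ be the first nonzero coordinate of the gradient $w$ of $\ell$, where $0\le j\le d-1$. By the sign rule, the quantity being averaged is

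$$
k!\,w^{\otimes k}\,\operatorname{sgn}(w_{j+1})\ \tau_j\ \mathbf 1\{\ell(x_\tau)=0\}.
$$

The indicator does not depend on $\tau_j$, so the average is zero. Therefore $\|f-g\|_K\ge|\Lambda(f-g)|=(d-1)|Z|$ for every network $g$.

*Small subsets.* Let $K'\subset K$ have $N$ points. For each flat of the form $F=x+V_j$, with $x\in K'$ and $1\le j\le d-1$, let $\mu_F$ be the mean of the $j$-th coordinates of the points of $K'\cap F$. Let $g$ be the sum of the functions $\mu_F\,\varphi_j(\cdot-x)$ over the distinct such flats. It is approximable by Lemma 2. Near a point $x_\tau\in K'$,

$$
f-g=\sum_{j=1}^{d-1}\big(\tau_j-\mu_{x_\tau+V_j}\big)\,\varphi_j(\cdot-x_\tau)+(\text{a smooth function}).
$$

Since $K'$ is finite, these smooth remainders agree near $K'$ with a single function in $\mathcal C^\infty(\mathbb R^d)$, which is also approximable.

Put $n_j=\#\big(K'\cap(x_\tau+V_j)\big)$, so that $1=n_0\le\dots\le n_{d-1}=N$. Exactly $n_{j-1}$ of these $n_j$ points have $j$-th coordinate $\tau_j$. Hence

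$$
\sum_{j=1}^{d-1}\big|\tau_j-\mu_{x_\tau+V_j}\big|
=2\sum_{j=1}^{d-1}\frac{n_j-n_{j-1}}{n_j}
\le2\sum_{i=2}^N\frac1i .
$$

The derivatives of $\varphi_j$ of order below $k$ vanish at $0$. So (13) gives

$$
E(f,K')\le2(1+\varepsilon)|Z|\sum_{i=2}^N\frac1i .
$$

Dividing $f$ by $(1+\varepsilon)|Z|$ proves both bounds. Lemma 1, applied to subsets with $N\le2$, then gives $\Delta(f,K)\le1$. ∎

**Proposition 1.** *For $k=1$, every continuous piecewise $\mathcal C^1$ activation with finitely many pieces and at least one jump in its derivative gives the same value of $E(f,K)$.*

*Proof.* Such an activation $\tilde\sigma$ is a $\mathcal C^1$ function plus a finite combination of functions $|t-t_i|$. By Theorem 1, each of its neurons is therefore a limit of ReLU networks in $\|\cdot\|_K$.

Conversely, let $\tilde\sigma'$ jump by $J\neq0$ at $t_0$. As $\delta\downarrow0$,

$$
\frac{\tilde\sigma(t_0+\delta t)+\tilde\sigma(t_0-\delta t)-2\tilde\sigma(t_0)}{\delta}\longrightarrow J|t|
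$$

in $W^{1,\infty}$ on bounded intervals. Constants are $\tilde\sigma$-networks, so the left side is one too. On a bounded interval, $\max(t,0)=\frac12(|t|+|t+b|-b)$ for large $b$. Hence every ReLU neuron is a limit of $\tilde\sigma$-networks, and the two classes have the same closure. ∎
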